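# Near-Optimal Scheduling of Interdependent Pre-Encoded Video over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the transmission of a pre-encoded video over a finite-state Markov channel with a convex energy cost. The data units have decoding dependencies and hard scheduling windows of equal length. We assume that every channel state has a stationary probability bounded away from zero, and that doubling the rate or changing the state multiplies the energy by a bounded factor. The Gaussian channel is covered when the gain ratio and the spectral efficiency are bounded. No bound on the mixing time is needed.

We prove that every policy can be replaced by one that selects packets only poly(1/ε) times per window, delivers the same distribution of packets on time, and uses at most 1+ε times the energy. We also prove that the best policy of this kind is found exactly by a sequence of single-data-unit decisions. For decoders with polynomially many states, these results give a polynomial-time approximation scheme for distortion plus energy, measured against the optimal causal policy. The scheme covers every prediction structure with a bounded reference buffer. Without the restriction on the decoder no such scheme exists unless P = NP, and without the restrictions on the channel even an exponential approximation is PSPACE-hard.

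## I. INTRODUCTION

A wireless video transmitter has to decide, in every time slot, which packets to send and how much energy to spend. The data units (DUs) differ in their distortion impacts and deadlines, they depend on each other, and the channel fades. Fu and van der Schaar [1] modelled all of these features in one Markov decision process (MDP). Its state space is exponential in the number of DUs in the scheduling window. Their central question was whether the structure of the problem removes this exponential growth. Table 1 lists the closest results.

Table 1. Scheduling methods for traffic with hard deadlines

| Method | Dependencies | Channel | Guarantee |
|---|---|---|---|
| [3][4] | None; one deadline | Fading | Optimal |
| [2] | Directed acyclic graph (DAG) | No fading | Local optimum |
| [5] | Hierarchical prediction | Constant capacity | Optimal; polynomial time |
| [1] | DAG | Markov | Can be suboptimal (Section III.A) |
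| This paper | Finite-state decoder; known DU sizes | Markov, under (A1) and (A2) | Factor 1+ε; polynomial time |

In [3][4], a fixed amount of data is sent over a fading channel by one deadline, so that the backlog is a scalar. In [2], the dependencies are expressed as a DAG and the schedule is improved one packet at a time. In [5], the optimal schedule for hierarchical prediction is found in polynomial time, but the link has constant capacity. In [7], stored scalable video is scheduled through an MDP and a simplification of it.

In [1][6], transmission priorities are used to reduce the MDP. The complexity reported in [6] is linear in the number of packet pairs that cannot be prioritized and exponential in the number of referenced packets. By Theorem 4(b) below, no exact method has a bound of this kind that is also polynomial in the size of the channel, unless P = PSPACE. In [1], each DU is given its own value function. We show that this separation can be suboptimal even for two DUs.

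In [8][9], high-dimensional stochastic problems are approximated by nested simulation. These results concern optimal stopping and packing with linear rewards, and the packing error is additive. Decoding dependencies make the reward non-concave. Moreover, video quality is measured in decibels, so the relevant error is relative to the residual distortion. For general online matching, approximating the optimal causal policy is PSPACE-hard [10]. To our knowledge, no earlier polynomial-time method is provably near-optimal for interdependent DUs over a fading channel.

We give such a method for pre-encoded video, with equal windows and an undiscounted finite horizon. It rests on two results.

The first is an exact separation principle (Theorem 1). The DUs can be optimized one at a time, provided that each DU chooses a plan contingent on the future channel and passes a ledger of loads and decoder states to its successor. The dimension of the ledger depends on the number of decision times per window and of channel states, but not on the number of DUs.

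The second is that poly(1/ε) decision times per window suffice (Theorem 2). It needs the channel assumptions (A1) and (A2) of Section II, but it holds for every window length, every mixing time and every distortion function. The price is a factor 1+ε in energy. No deadline is relaxed and no quality is lost.

Together they give an approximation scheme for finite-state decoders (Theorem 3). Its constants are very large, so it is a complexity result and not yet a practical scheduler.

Several of our tools are standard: trellis search for dependent coding [11], contingent prescriptions [12], geometric rounding of a dynamic program [13], and random shifting [14]. Time-scale separation [15] and periodic re-planning [16] are familiar from asymptotic analyses. Here a suitable time scale is found for every given chain, and the error bound is relative.

Section II gives the model. Section III develops the separation principle. Section IV presents the approximation scheme and treats unknown channel statistics. Section V gives the hardness results, and Section VI concludes. The proofs are in the Appendix.

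## II. MULTIMEDIA TRAFFIC AND CHANNEL CHARACTERISTICS

### A. Attributes of data units

The DUs are indexed by $f=1,\dots,n$ in decoding order. Their attributes are known in advance.

*Size:* DU $f$ has $l_f\ge1$ packets, and $L=\sum_f l_f$.

*Scheduling window:* DU $f$ may be sent in slots $r_f,\dots,d_f$, where $d_f=r_f+W-1$ and $1\le r_1\le\dots\le r_n$. The horizon is $T=d_n$.

*Distortion:* If $x_f\le l_f$ packets of each DU are sent in time, the distortion is $D(x)\ge0$.

*Dependency:* In the model of [1],

$$D(x)=\sum_f q_f\Big(l_f-x_f\prod_{e\prec f}p_e(l_e-x_e)\Big). \tag{1}$$

Here $q_f\ge0$ is the distortion impact per packet, $e\prec f$ means that $e$ is an ancestor of $f$ in a DAG, and $p_e(\cdot)\in[0,1]$. The dependencies are *hard* if $p_e(z)=\mathbf 1\{z=0\}$. We work with a more general description.

**Definition (Finite-state decoder):** $D$ has an *$S$-state decoder* if there are a set of $S$ states, an initial state $\sigma_0$, and tables $\Phi_f$ and $D_f\ge0$ such that

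$$\sigma_f=\Phi_f(\sigma_{f-1},x_f),\qquad D(x)=\sum_f D_f(\sigma_{f-1},x_f).$$

A DAG has a *reference buffer of size $R$* if, for every $f$, at most $R$ of the DUs $1,\dots,f$ are parents of DUs after $f$. For example, $R=1$ for IPPP coding of any length. For closed groups of pictures (GOPs) with $N$ DUs and an arbitrary DAG, $R\le N$.

**Lemma 1 (Decoder states for a bounded reference buffer):** Let $D$ be given by Eq. (1) with a reference buffer of size $R$, and let $0<\varepsilon\le1$. With hard dependencies, $D$ has a $2^R$-state decoder. In general there is a function $\tilde D$ with $D\le\tilde D\le(1+\varepsilon)D$ that has a decoder with $\big(O(n\varepsilon^{-1}\log 2n\Omega)\big)^{2^R}$ states. Here $\Omega$ is the ratio of the largest to the smallest finite positive value of $-\ln p_e(z)$.

*Proof*: See Appendix A.

### B. Channel, energy and objective

The channel state $h_t\in\mathcal H$ is an irreducible Markov chain with transition matrix $P$ and stationary distribution $\mu$. Unless an initial state is specified, $h_1\sim\mu$. A *policy* chooses the packets for slot $t$ using $h_1,\dots,h_t$ and independent random coins. Sending $y_t$ packets costs energy $\rho(h_t,y_t)$. The function $\rho(h,\cdot)$ is convex and nondecreasing, vanishes at $0$, and is extended linearly between integers.

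We write $\mathcal D(\pi)$ and $\mathcal E(\pi)$ for the expected distortion and the expected total energy of a policy $\pi$. For a given $\lambda>0$, the objective is

$$J(\pi)=\mathcal D(\pi)+\lambda\mathcal E(\pi).$$

Its minimum from initial state $h$ is $J^*(h)$. Under Eq. (1), minimizing $J$ is equivalent to maximizing the undiscounted utility of [1].

Our two assumptions involve constants $\beta>0$ and $K\ge2$.

**(A1)** $\mu(h)\ge\beta$ for every $h$. In particular, $|\mathcal H|\le1/\beta$.

**(A2)** $\rho(h,2y)\le K\rho(h',y)$ for all $h,h'$ and all $y\ge0$.

Assumption (A1) allows arbitrarily slow fading and fading on several time scales. Assumption (A2) holds for power laws $y^p/h$ with a bounded ratio of gains. The Gaussian cost is treated in Remark 3. By convexity and repeated doubling, (A2) gives

$$\rho(h,(1+\theta)y)\le(1+K\theta)\rho(h,y)\qquad(0\le\theta\le1), \tag{2}$$

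$$\rho(h,\theta y)\le(2\theta)^{\log_2K}\rho(h',y)\qquad(\theta\ge1). \tag{3}$$

All data are rational. Running times are expressed in terms of the number of packets $L$ and the number of slots $T$.

## III. SEPARATION PRINCIPLE FOR INTERDEPENDENT DUs

### A. Failure of single-DU value functions

Take two independent one-packet DUs with impacts 11 and 10 and a common window of two slots. Let $\lambda=1$, and let the energy be $2y^2$ in the first slot and $y^2$ in the second. For this example only, use the discount factor $0.95$ of [1].

The priority graph is a chain. Under Eqs. (8) and (9) of [1], the first DU waits because $9<0.95\cdot10$. The second waits because $10-8<-2+0.95\cdot9$. The resulting utility is $0.95\cdot17=16.15$, whereas sending one DU in each slot gives $9+0.95\cdot9=17.55$.

Hence Theorem 1 of [1] does not hold as stated. A DU that waits raises the future marginal energy of the other DUs, so the separation has to keep track of future loads.

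### B. Epoch policies

Fix an integer $1\le\Delta\le W$. *Epoch* $k$ consists of slots $k\Delta+1,\dots,(k+1)\Delta$, and $g_k=h_{k\Delta+1}$ is its first channel state. The least expected energy for sending $Y$ packets within one epoch is $\Gamma(g_k,Y)$. As in [3], $\Gamma=\Gamma_\Delta$ is computed from $\Gamma_1=\rho$ and

$$\Gamma_{j+1}(h,Y)=\min_{y\in\{0,\dots,Y\}}\Big\{\rho(h,y)+\sum_{h'}P(h,h')\Gamma_j(h',Y-y)\Big\}. \tag{4}$$

**Definition (Epoch policy):** At the start of epoch $k$, a *$\Delta$-epoch policy* selects a batch of packets from DUs whose windows contain the whole epoch. The selection depends only on $g_0,\dots,g_k$ and independent coins. The batch is then sent within the epoch, at the rates given by Eq. (4).

Every policy is a 1-epoch policy. For larger $\Delta$, the rate still adapts in every slot, but the choice of packets does not.

The proofs use a looser notion. A *batch scheme* also fixes such a batch at the start of each epoch, but it may use the entire channel history. For a stationary channel this includes the states before slot 1. It may send the batch within the epoch at any causal, real-valued rates.

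**Lemma 2 (Reduction to epoch policies):** (a) A causal rule with real rates that sends an integer amount $Y$ in an epoch starting from state $g$ has expected energy at least $\Gamma(g,Y)$. (b) For every batch scheme there is an epoch policy with the same joint law of the batches and the states $g_k$, and with no greater expected energy.

*Proof*: See Appendix B.

### C. Ledger-assisted scheduling

Let $D$ have an $S$-state decoder. A window contains at most $m=\lfloor W/\Delta\rfloor$ epochs. Let $\mathcal T$ be the tree of strings over $\mathcal H$ of length less than $m$. Seen from epoch $k$, a node $v$ of length $i$ represents epoch $k+i$ in the event that $(g_{k+1},\dots,g_{k+i})=v$. We write $\Pr(w\mid g)$ for the probability of a leaf $w$ when $g_k=g$.

Let $k_f$ be the first epoch that starts at or after slot $r_f$. A *plan* for DU $f$ is a map $\varphi:\mathcal T\to\{0,1,\dots\}$, seen from epoch $k_f$. It vanishes at epochs not contained in the window of $f$, and its sum $\varphi[w]$ along the path to each leaf $w$ is at most $l_f$.

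A *ledger* is a pair $(Y,\sigma)$. The entry $Y(v)$ is the number of packets booked at node $v$. The entry $\sigma(w)$ is the decoder state that the DUs booked so far will produce at leaf $w$. When the next epoch starts in state $g'$, the ledger becomes $(Y^{g'},\sigma^{g'})$. Here $Y^{g'}(v)=Y(g'v)$ at internal nodes and $Y^{g'}=0$ at leaves, while $\sigma^{g'}(w)$ is the value of $\sigma$ at the first $m-1$ letters of $g'w$.

We order the stages as follows: the DUs with $k_f=0$, the close of epoch 0, the DUs with $k_f=1$, the close of epoch 1, and so on. A superscript $+$ denotes the value function of the next stage. It is zero after the last stage.

**Theorem 1 (Exact separation principle):** Define, for DU $f$ and for the close of epoch $k$,

$$V_f(g,Y,\sigma)=\min_\varphi\Big\{\sum_w\Pr(w\mid g)\,D_f(\sigma(w),\varphi[w])+V_f^+(g,Y+\varphi,\sigma')\Big\}, \tag{5}$$

$$U_k(g,Y,\sigma)=\lambda\Gamma(g,Y(\emptyset))+\sum_{g'}P^\Delta(g,g')\,U_k^+(g',Y^{g'},\sigma^{g'}), \tag{6}$$

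where $\sigma'(w)=\Phi_f(\sigma(w),\varphi[w])$. Starting from $Y\equiv0$ and $\sigma\equiv\sigma_0$, the minimizing plans form a $\Delta$-epoch policy that is optimal among $\Delta$-epoch policies for every initial state. It is computed in $(2LS)^{O(|\mathcal T|)}\,\mathrm{poly}(T,|\mathcal H|)$ arithmetic operations.

*Proof*: See Appendix C.

*Remark 1*: Theorem 1 needs neither (A1) nor (A2). With $\Delta=1$, it solves the problem exactly in polynomial time for fixed $W$ and $|\mathcal H|$, however many DUs share a window.

Rounding the loads removes $L$ from the base of the exponential, up to logarithms.

**Lemma 3 (Separation with a rounded ledger):** Assume (A2), and let $0<\varepsilon\le1$. In

$$\big(SKm\varepsilon^{-1}\log 4L\big)^{O(|\mathcal T|)}\,\mathrm{poly}(L,T,|\mathcal H|)$$

operations one can compute a $\Delta$-epoch policy and upper bounds $\hat J(h)$ on its cost from each state $h$. Each $\hat J(h)$ is at most $1+\varepsilon$ times the least cost of a $\Delta$-epoch policy from $h$.

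*Proof*: See Appendix D.

## IV. PACKET SCHEDULING FOR WINDOWS OF ARBITRARY LENGTH

### A. Number of decisions per window

The tree $\mathcal T$ is exponential in $W/\Delta$. We now show that this ratio can be held constant.

**Theorem 2 (Few decisions per window suffice):** Assume (A1) and (A2), and let $0<\varepsilon\le1$. There is a number $m_0=(2/\varepsilon)^{O(1)}$, with exponent depending only on $\beta$ and $K$, such that the following holds. For every $P$ and $W$ there is a $\Delta$ with $1\le W/\Delta\le m_0$ such that, for every policy $\pi$, some $\Delta$-epoch policy $\pi'$ gives the same law of $(x_1,\dots,x_n)$ as $\pi$ and satisfies

$$\mathcal E(\pi')\le(1+\varepsilon)\,\mathcal E(\pi).$$

*Proof*: See Appendix F.

*Remark 2*: Since the law of $x$ is preserved, Theorem 2 holds for every distortion function, including Eq. (1) with an arbitrary DAG.

The proof has to overcome three obstacles. First, $\pi$ may send a vital reference DU in the last slot of its window, in response to that slot's channel. We therefore run $\pi$ on a delayed copy of the channel, which has the same law and is known in advance. Second, packets sent near either end of their windows must move inward without colliding. Sorting them into decoding order within blocks of epochs achieves this. Third, a packet may leave in a different slot from the one $\pi$ chose, and it must find the same channel state there. This is possible at the time scale provided by the next lemma.

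**Lemma 4 (Existence of a regular time scale):** Assume (A1). Let $M\ge4$ be an integer and $0<\gamma\le1/4$. Put $A=CM^2/\gamma^3$, where $C$ is a sufficiently large constant depending only on $\beta$. If $W>A^{8|\mathcal H|^2}$, there are an integer $\Delta$ and numbers $\nu_h\in[\beta,1]$ with

$$WA^{-8|\mathcal H|^2}\le\Delta\le W/(M+3),\qquad \gamma\beta\Delta\ge2,$$

such that the following holds for every $h$. If the chain is in state $h$ at time $0$, then with probability at least $1-\gamma$, every run of $\Delta$ consecutive slots in $[0,(M+3)\Delta)$ contains between $(1-\gamma)\nu_h\Delta$ and $(1+\gamma)\nu_h\Delta$ visits to $h$.

*Proof*: See Appendix E.

The number $\nu_h$ is a local frequency. For slow fading it can be very different from $\mu(h)$.

### B. Approximation scheme

---
**Algorithm 1: Near-optimal packet scheduling for interdependent DUs**

**Input**: the DUs and their decoder, $P$, $\rho$, $\lambda$, $\varepsilon$, and the initial state $h_1$.

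**Initialize**: $\varepsilon'=\varepsilon\beta/(3K)$, and $m_0$ from Theorem 2 for accuracy $\varepsilon'$.

**For** each integer $\Delta$ with $1\le W/\Delta\le m_0$: compute $\Gamma$ by Eq. (4), and compute the policy of Lemma 3 for accuracy $\varepsilon'$.

**Return** the policy with the least $\hat J(h_1)$.

---

**Theorem 3 (Polynomial-time approximation scheme):** Assume (A1) and (A2), let $D$ have an $S$-state decoder, and let $0<\varepsilon\le1$.

(a) From every initial state $h$, Algorithm 1 returns a policy of cost at most $(1+\varepsilon)J^*(h)$. It takes $c\,S^{c}\,\mathrm{poly}(L,T)$ arithmetic operations, where $c$ depends only on $\varepsilon,\beta,K$ and the degree of the polynomial is an absolute constant.

(b) For $h_1\sim\mu$ and any achievable target $D_0$, one can compute a policy with $\mathcal D\le D_0$ whose expected energy is at most $1+\varepsilon$ times the least possible under this constraint. For fixed $\varepsilon,\beta,K$, the time is polynomial in $S$, $L$, $T$ and the bit length of the data.

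*Proof*: See Appendix G.

By Lemma 1, part (a) gives a polynomial-time approximation scheme for Eq. (1) with any fixed reference buffer and any dependency factors. The GOP length, the window length and the distortion impacts are unrestricted. With hard dependencies, both parts run in polynomial time even for $R=O(\log n)$.

*Remark 3*: Let $\rho(h,y)=(2^{by}-1)/h$ at integer $y$. Suppose that the policy being matched ($\pi$ in Theorem 2, or an optimal policy in Theorem 3) never sends more than $\bar y$ packets in a slot. Then both theorems hold with $K=2(h_{\max}/h_{\min})\,2^{12|\mathcal H|b\bar y}$, as shown in Appendix G. The constants therefore depend on the gain ratio and on the peak spectral efficiency $b\bar y$.

### C. Learning the channel

Suppose that $P$ is unknown and a training trace is available. Let $\bar P$ be the empirical matrix of the first $N$ transitions out of each state. Put $\alpha=\varepsilon/(8KT)$ and $\hat P(h,h')=(1-\alpha)\bar P(h,h')+\alpha/|\mathcal H|$.

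**Corollary 1 (Scheduling with a learned channel):** Under the assumptions of Theorem 3, let

$$N\ge32(KT|\mathcal H|/\varepsilon)^2\ln(|\mathcal H|^2/\delta).$$

With probability at least $1-\delta$, Algorithm 1, run on $\hat P$ with accuracy $\varepsilon/8$, returns a policy whose true cost from any initial state $h$ is at most $(1+\varepsilon)J^*(h)$.

*Proof*: See Appendix H.

## V. HARDNESS RESULTS

Neither the restriction on the decoder nor the pair of channel assumptions can simply be dropped.

**Theorem 4 (Limits of approximation):**

(a) For Eq. (1) with hard dependencies and an arbitrary DAG, there is an $\varepsilon>0$ such that approximating $J^*$ within $1+\varepsilon$ is NP-hard. This holds even with one channel state, $W=1$ and $K=12$.

(b) If the channel is part of the input and (A1) and (A2) are not imposed, approximating $J^*(h)$ within a factor $2^n$ is PSPACE-hard. This holds even for independent one-packet DUs, with impacts and probabilities written in binary.

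*Proof*: See Appendix I.

## VI. CONCLUSIONS

For pre-encoded video with a bounded reference buffer, and for channels satisfying (A1) and (A2), the optimal trade-off between distortion and energy can be approximated to any fixed accuracy in polynomial time. Packet selection and power control separate across two time scales, and packet selection separates further into single-DU plans.

We have not treated live sources whose DU sizes are revealed on arrival, which [1] also allows. There the delayed copy of the channel no longer tells us the reference policy's decisions in advance. It also remains open whether (A1) can be replaced by a bound on $|\mathcal H|$, and whether the dependence on $\varepsilon$ can be made practical.

## APPENDIX

### A. Proof of Lemma 1

Let $\mathcal R_f$ be the set of DUs $e\le f$ that are parents of DUs after $f$. Then $\mathcal R_{f+1}\subseteq\mathcal R_f\cup\{f+1\}$, and $\mathcal R_f$ contains all parents of $f+1$. With hard dependencies, it suffices to record which members of $\mathcal R_f$ have been received completely together with all their ancestors.

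In general, put $\omega_e=-\ln p_e(l_e-x_e)\in[0,\infty]$. For $e\le f$, let $B_f(e)=\{r\in\mathcal R_f:e\preceq r\}$. Then $e\prec f+1$ exactly when $B_f(e)$ contains a parent of $f+1$. Consequently $B_f(e)$ determines $B_{f+1}(e)$, and an empty set stays empty.

For each nonempty $B\subseteq\mathcal R_f$, store the sum of $\omega_e$ over all $e$ with $B_f(e)=B$. The next stored sums, and $\sum_{e\prec f+1}\omega_e$, are obtained from these sums and $\omega_{f+1}$ by additions alone.

After each DU, round every stored sum up to the set $\{0,\infty\}\cup\{\omega_{\min}(1+\varepsilon/2n)^i:i\ge0\}$, where $\omega_{\min}$ is the smallest positive value of $-\ln p_e(z)$. The total inflation is at most $(1+\varepsilon/2n)^n\le1+\varepsilon$, and each sum takes $O(n\varepsilon^{-1}\log2n\Omega)$ values. The function $s\mapsto l_f-x_f\exp(-s)$ is nondecreasing, concave and nonnegative. Hence each term of Eq. (1) grows by a factor between $1$ and $1+\varepsilon$. ∎

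### B. Proof of Lemma 2

(a) Let $z_1,\dots,z_\Delta$ be the rates and $Z_j$ their partial sums. Draw $U$ uniformly from $[0,1)$ and send $\lfloor Z_j+U\rfloor-\lfloor Z_{j-1}+U\rfloor$ packets in slot $j$. This rule is causal and sends $Y$ packets. Its $j$-th rate is $\lfloor z_j\rfloor$ or $\lceil z_j\rceil$, with mean $z_j$. Since $\rho$ is linear between integers, the expected energy is unchanged. By Eq. (4), it is at least $\Gamma(g,Y)$.

(b) On seeing $g_0$, sample the earlier states from their conditional law, if the scheme uses them. On seeing $g_{k+1}$, sample the remaining states of epoch $k$ from their conditional law given $g_k$ and $g_{k+1}$. By the Markov property, the assembled path has the law of the true path.

Select the batches by running the scheme on this path. This is an epoch policy with the required joint law. Its expected energy is $\mathbf E\sum_k\Gamma(g_k,Y_k)$, where $Y_k$ is the batch size. By (a), applied conditionally on the information at the start of each epoch, the scheme uses at least this much. ∎

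### C. Proof of Theorem 1

It suffices to consider deterministic epoch policies, since a randomized one is a mixture of them. Fix such a policy, a DU $f$ and a history $g_0,\dots,g_{k_f}$. The number of packets of $f$ selected in epoch $k_f+i$ is a function of $g_{k_f+1},\dots,g_{k_f+i}$. It is zero unless the window of $f$ contains that epoch, and in particular when $i\ge m$. These functions form a plan.

Conversely, any rule that chooses a plan for each $f$ from $g_0,\dots,g_{k_f}$ defines an epoch policy. Thus the deterministic epoch policies are exactly the history-dependent strategies of the MDP with state $(g,Y,\sigma)$ and the stages of Section III.C.

Since $k_f$ is nondecreasing, the DUs are booked in decoding order. By induction over the stages, the ledger has the meaning stated in Section III.C. The shift preserves this meaning because no DU booked by epoch $k$ is sent after epoch $k+m-1$.

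By the Markov property, the stage cost in Eq. (5) is the conditional expectation of $D_f(\sigma_{f-1},x_f)$ given $g_0,\dots,g_{k_f}$. At the close of epoch $k$, every DU that can use this epoch has been booked. So $Y(\emptyset)$ is its batch size, and the stage cost in Eq. (6) is $\lambda$ times its conditional expected energy.

The expected total stage cost is therefore $J$, and Eqs. (5) and (6) are the Bellman equations of this MDP. There are at most $((L+1)S)^{|\mathcal T|}$ ledgers and $(L+1)^{|\mathcal T|}$ plans. ∎

### D. Proof of Lemma 3

Put $\zeta=\varepsilon/K$. Scaling the optimal rates, and using Lemma 2(a) and Eq. (2), shows that $\Gamma(g,\cdot)$ is nondecreasing and

$$\Gamma(g,\lfloor(1+\zeta)Y\rfloor)\le(1+\varepsilon)\Gamma(g,Y). \tag{7}$$

Let $\ell=\lceil\log_2n\rceil+m+1$ and $\xi=1+\zeta/(2\ell)$, so that $\xi^\ell\le1+\zeta$. Let $\mathcal G$ consist of $0$ and the powers of $\xi$ in $[1,2L]$. Then $|\mathcal G|=O(\ell\zeta^{-1}\log2L)$.

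*Tables.* Fix an epoch $k$ and a state $g$. Place the DUs with $k_f=k$, in order, at the leaves of a balanced binary tree. For each subtree and each triple $(\sigma,\sigma',Y)$ with $Y\in\mathcal G^{\mathcal T}$, we store at most one list of plans. The list takes $\sigma$ to $\sigma'$, and its total load is at most the *reservation* $Y$ at every node.

For a single DU, store the plan of least expected distortion with these properties. It is found by backward induction on $\mathcal T$, with the number of packets already sent as the state. For a larger subtree, store the concatenation of least expected distortion among entries $(\sigma,\sigma'',Y_1)$ and $(\sigma'',\sigma',Y_2)$ of its two halves with $Y_1+Y_2\le Y$.

Consider any list of plans for a subtree of height $j$, with total load $Y$. By induction on $j$, some entry has the same $\sigma$ and $\sigma'$, no greater distortion, and a reservation at most $\xi^{j+1}Y$.

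*Recursion.* Now solve the MDP of Theorem 1 with one table entry chosen per epoch. Add its reservation to the ledger and round up to $\mathcal G$, forbidding choices that overflow $\mathcal G$. Charge $\lambda\Gamma(g,\lfloor Y(\emptyset)\rfloor)$ at the close of the epoch. Let $\hat J(h)$ be the optimal value.

True loads never exceed reservations, so $\hat J(h)$ bounds the true cost. Conversely, any deterministic epoch policy can be followed by choosing the entries described above. Each ledger entry is rounded at most $m$ more times, so it stays within $\xi^\ell\le1+\zeta$ times that policy's load. Eq. (7) gives the stated bound on $\hat J(h)$.

The tables and the recursion take $(S|\mathcal G|)^{O(|\mathcal T|)}\mathrm{poly}(L,T,|\mathcal H|)$ operations. ∎

### E. Proof of Lemma 4

Constants in $O(\cdot)$ depend only on $\beta$. Let $\tau_h$ be the return time to $h$, so that $\mathbf E\tau_h=1/\mu(h)\le1/\beta$. For $u\ge0$, define

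$$\psi_h(u)=\sum_{j\ge0}\Pr(\tau_h>j)(1+u)^{-j}.$$

This function is nonincreasing and takes values in $[1,1/\beta]$.

*Choice of the scale.* Let $Q$ and $p$ be the restrictions of $P$ and $P(h,\cdot)$ to $\mathcal H\setminus\{h\}$. Then $\psi_h(u)=1+p\,((1+u)I-Q)^{-1}\mathbf 1$, which is a ratio of polynomials of degree less than $|\mathcal H|$. All the functions $\psi_h$ together have fewer than $2|\mathcal H|^2$ complex zeros and poles. Hence, for some $0\le i<2|\mathcal H|^2$, none of these has its modulus in $(A^{4i}/W,\,A^{4i+4}/W)$.

Put $s=W/A^{4i+2}$, so that $A^2\le s\le W/A^2$. Put $\Delta=\lceil s\rceil$ and $\Lambda=(M+3)\Delta$. For large $C$, the stated bounds on $\Delta$ hold, and $\Lambda\le As/4$.

*Tail of the return time.* Let $u\in[1/(As),A/s]$ and let $z$ be a zero or a pole. If $|z|\le A^{4i}/W$, then $|u-z|=u(1+O(1/A))$. Otherwise $|u-z|=|z|(1+O(1/A))$. Therefore, for some integer $e$,

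$$\frac{\psi_h(1/(As))}{\psi_h(A/s)}=A^{2e}\,(1+O(1/A)).$$

The left side lies in $[1,1/\beta]$, so $e=0$ when $C$ is large. Thus $\psi_h(1/(As))-\psi_h(A/s)=O(1/A)$.

Every term of the series for this difference is nonnegative. For $s/A\le j\le As/4$, Bernoulli's inequality gives $(1+1/(As))^{-j}\ge3/4$ and $(1+A/s)^{-j}\le1/2$. Hence

$$\sum_{s/A\le j\le\Lambda}\Pr(\tau_h>j)=O(1/A).$$

Let $\tau'=\min(\tau_h,\Lambda)$. It follows that $\Lambda\Pr(\tau_h>\Lambda)=O(1/A)$, and that

$$\mathbf E\tau'^2=\sum_{j<\Lambda}(2j+1)\Pr(\tau_h>j)\le\frac{2s/A+1}{\beta}+O(\Lambda/A)=O(\Lambda/A).$$

*Concentration.* Put $\nu_h=1/\mathbf E\tau'\in[\beta,1]$. Let $0=t_0<t_1<\cdots$ be the visits to $h$. Their increments are independent copies of $\tau_h$. With probability $1-O(1/A)$, none of the first $\Lambda$ increments exceeds $\Lambda$. Kolmogorov's maximal inequality for the truncated increments gives

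$$\Pr\Big(\max_{j\le\Lambda}|t_j-j/\nu_h|>\gamma\Delta/4\Big)\le O(1/A)+\frac{16\Lambda\,\mathbf E\tau'^2}{\gamma^2\Delta^2}=O\Big(\frac{M^2}{\gamma^2A}\Big)\le\gamma.$$

Since $t_\Lambda\ge\Lambda$, these visits include all those in $[0,\Lambda)$. Outside the exceptional event, the number of visits in any run of $\Delta$ slots in $[0,\Lambda)$ differs from $\nu_h\Delta$ by at most $\gamma\nu_h\Delta/2+1\le\gamma\nu_h\Delta$. ∎

### F. Proof of Theorem 2

Put

$$\eta=\frac{\varepsilon}{8K},\qquad M=\Big\lceil\frac{32K}{\varepsilon}\Big\rceil,\qquad B=\Big(\frac{8|\mathcal H|}{\eta}\Big)^{\log_2K},\qquad\gamma=\frac{\varepsilon}{32KB}.$$

Let $A$ be as in Lemma 4 and put $m_0=A^{8|\mathcal H|^2}=(2/\varepsilon)^{O(1)}$. If $W\le m_0$, take $\Delta=1$ and $\pi'=\pi$. Otherwise take $\Delta$ and $\nu_h$ from Lemma 4. By Lemma 2, it suffices to construct a suitable batch scheme.

*Step 1: the delayed channel.* Extend the stationary chain, and the epochs, to all integer times. Put $\tilde h_t=h_{t-(M+1)\Delta}$, and simulate $\pi$ on $\tilde h_1,\tilde h_2,\dots$. We call the slots and epochs of this simulation *virtual*. The channel in real epoch $k$ is the channel in virtual epoch $k+M+1$. At the start of real epoch $k$, the simulation is therefore known through virtual epoch $k+M$.

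Let $y_t$ be the rate of $\pi$ in virtual slot $t$, with $y_t=0$ outside $1,\dots,T$. Let $e_t=\rho(\tilde h_t,y_t)$, and let $Y_j$ be the sum of $y_t$ over virtual epoch $j$. Since $\tilde h$ has the law of $h$, we have $\mathbf E\sum_te_t=\mathcal E(\pi)$. Our scheme sends exactly the packets sent in the simulation, so $x$ has the required law.

*Step 2: the batches.* Partition the epochs into *blocks* of $M$ consecutive epochs, with an independent and uniformly random offset. Consider a block $s,\dots,s+M-1$. List the packets that the simulation sends in this block in decoding order. Assign the first $Y_s$ of them to epoch $s$, the next $Y_{s+1}$ to epoch $s+1$, and so on.

Each packet is still assigned to an epoch that meets its window. Indeed, the epochs meeting the window of $f$ form an interval whose two endpoints are nondecreasing in $f$. Exchanging two packets that are out of order therefore preserves this property.

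Call DU $f$ *old* if $d_f<(s+M)\Delta$, and *new* if $r_f>s\Delta+1$. No DU is both, because $W\ge(M+3)\Delta$. A packet assigned to epoch $j$ is placed in a real batch as follows.

- If its DU is old, it goes to epoch $j-1$. Its window contains this epoch, since $d_f>j\Delta$ and $r_f\le(s+M)\Delta-W\le(j-1)\Delta$.
- If its DU is new, it goes to epoch $j+1$. Its window contains this epoch, since $r_f\le(j+1)\Delta$ and $d_f>s\Delta+W\ge(j+2)\Delta$.
- Otherwise it goes to epoch $j$. Its window contains the whole block.

The block uses real epochs from $s-1$ onward. By Step 1, it is entirely known at the start of real epoch $s-1$. The batches are therefore causal.

The packets with the same *source* epoch $j$ and the same shift form a *piece*. Along the sorted list, both the source and the shift are nondecreasing. So distinct pieces of one block go to distinct real epochs.

It follows that a real epoch receives at most two pieces, and that it receives two only if it is the first or last epoch of a block. In that case both sources are *border* epochs, meaning that they are among the first two or last two epochs of their blocks. A given epoch is a border epoch with probability $4/M$, independently of the channel and the simulation.

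*Step 3: the rates.* Fix a source $j$ and a real target epoch $k\in\{j-1,j,j+1\}$. We define causal rates that send the full amount $Y_j$ in epoch $k$. A piece of $\theta Y_j$ packets is sent at $\theta$ times these rates.

Put $N_h^-=\lceil(1-\gamma)\nu_h\Delta\rceil$ and $N_h^+=\lfloor(1+\gamma)\nu_h\Delta\rfloor$. Then $1\le N_h^-\le\Delta$ and $N_h^-\le N_h^+\le(1+4\gamma)N_h^-$.

Let $I_h$ consist of the last $N_h^+$ slots of virtual epoch $j$ that have state $h$, or of all of them if there are fewer. The slots of epoch $j$ that lie in no $I_h$ are *excess* slots. The amount $y_t$ of an excess slot is sent in the slot of epoch $k$ that has the same position.

Divide $X_h=\sum_{t\in I_h}y_t$ into $N_h^-$ equal *portions*. While portions of $X_h$ remain, send one of them in a slot of epoch $k$ if the state is $h$, or if the number of these portions left equals the number of slots left, counting the current one.

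This rule always finishes within the epoch. If epoch $k$ has at least $N_h^-$ visits to $h$, then all the portions are sent in state $h$. To see this, note that the number of portions left never exceeds the number of visits left, so a forced slot is itself a visit.

Apply Jensen's inequality to the numbers $(N_h^+/N_h^-)y_t$ for $t\in I_h$, padded with zeros to $N_h^+$ terms. With Eq. (2), this gives

$$N_h^-\,\rho(h,X_h/N_h^-)\le\sum_{t\in I_h}\rho(h,(1+4\gamma)y_t)\le(1+4K\gamma)\sum_{t\in I_h}e_t. \tag{8}$$

*Step 4: the energy of one source.* Call a virtual slot $t$ *typical* if the event of Lemma 4 holds for the path $\tilde h_t,\tilde h_{t+1},\dots$ and the state $\tilde h_t$. The energy $e_t$ depends only on the virtual past, the current state and the coins of $\pi$. So the Markov property gives

$$\mathbf E\big[e_t\mathbf 1\{t\text{ atypical}\}\big]\le\gamma\,\mathbf Ee_t. \tag{9}$$

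An excess slot $t$ with state $h$ is atypical, because $[t,t+\Delta)$ contains more than $N_h^+$ visits to $h$.

Call $h$ *good* if $I_h$ contains a typical slot $t$. The three possible targets have the channel of virtual epochs $j+M$, $j+M+1$ and $j+M+2$. All three lie within $[t,t+(M+3)\Delta)$. Hence all portions of a good state $h$ are sent in state $h$. If $h$ is not good, every slot of $I_h$ is atypical.

Consider a target slot with state $h$, and write its rate as $z+z'$. Here $z$ is zero or one portion of the good state $h$. The rest, $z'$, is a sum of at most $|\mathcal H|+1$ terms $z_i$. Each term is an excess amount or a portion of a state that is not good. Let $h_i$ be the virtual state from which $z_i$ comes. By convexity and Eqs. (2) and (3),

$$\rho(h,z+z')\le\rho(h,(1+\eta)z)+\rho(h,2z'/\eta)\le(1+K\eta)\rho(h,z)+B\sum_i\rho(h_i,z_i).$$

The last step uses $z'\le2|\mathcal H|\max_iz_i$. Sum this over the target epoch and use Eq. (8). The energy for sending the full amount $Y_j$ is at most

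$$Z_j=(1+4K\gamma)\sum_{t\in\text{epoch }j}e_t\big(1+K\eta+B\,\mathbf 1\{t\text{ atypical}\}\big).$$

This bound depends neither on the target nor on the offset of the blocks.

*Step 5: the total energy.* By convexity, a piece of $\theta Y_j$ packets that is sent alone costs at most $\theta Z_j$. The fractions $\theta$ of one source sum to 1. When two pieces share an epoch, (A2) gives $\rho(h,z_1+z_2)\le K(\rho(h,z_1)+\rho(h,z_2))$. The total energy is therefore at most

$$\sum_jZ_j\big(1+K\,\mathbf 1\{j\text{ is a border epoch}\}\big).$$

By Eq. (9) and the independence of the offset, its expectation is at most

$$\Big(1+\frac{4K}{M}\Big)(1+4K\gamma)(1+K\eta+B\gamma)\,\mathcal E(\pi)\le\exp(\varepsilon/2)\,\mathcal E(\pi)\le(1+\varepsilon)\,\mathcal E(\pi).\qquad∎$$

### G. Proof of Theorem 3 and Remark 3

(a) Put $\bar J=\sum_h\mu(h)J^*(h)$. From any initial state, one can run the optimal policy for $h$ on a private simulation of the channel. This preserves its distortion and multiplies its energy by at most $K$. Hence $\bar J\le KJ^*(h)$ for every $h$.

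Apply Theorem 2 to a policy that is optimal from every initial state. For the resulting $\Delta$, Lemma 3 gives

$$\sum_h\mu(h)\hat J(h)\le(1+\varepsilon')^2\bar J\le(1+3\varepsilon')\bar J.$$

Every difference $\hat J(h)-J^*(h)$ is nonnegative. So for each $h$,

$$\beta\big(\hat J(h)-J^*(h)\big)\le3\varepsilon'\bar J\le3\varepsilon'KJ^*(h)=\beta\varepsilon J^*(h).$$

The algorithm tries this $\Delta$, among at most $T$ values. For each of them, $m$ and $|\mathcal T|$ are bounded in terms of $\varepsilon,\beta,K$. Every fixed power of $\log4L$ is $O(L)$, so Lemma 3 gives the running time.

(b) By Theorem 2, for some $\Delta$ with $W/\Delta\le m_0$ there is an epoch policy that meets the target with at most $1+\varepsilon$ times the least energy. By Appendix C, the distortion and the energy of an epoch policy are two expected total costs in an MDP of polynomial size. Minimizing one subject to a bound on the other is a linear program in the state-action probabilities [17]. Solve it for each candidate $\Delta$ and keep the best solution.

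*Gaussian cost.* Suppose that $y_t\le\bar y$ in Appendix F. A portion is then at most $2\bar y$, so a piece has rate at most $(2|\mathcal H|+1)\bar y$. The scheme therefore has rate at most $6|\mathcal H|\bar y$. In place of Eq. (7), bound the charge for the inflated batches by scaling the scheme's own rates by at most $1+\zeta\le2$ and applying Lemma 2(a).

No rate above $12|\mathcal H|\bar y$ is then used. In the analysis we may thus replace $\rho$ by its linear continuation beyond that rate. All slopes of the continued functions lie within a factor $(h_{\max}/h_{\min})2^{12|\mathcal H|b\bar y}$ of each other. This gives (A2) with the stated $K$. ∎

### H. Proof of Corollary 1

The successive transitions out of a given state are independent and identically distributed. By Hoeffding's inequality, with probability at least $1-\delta$ we have $\bar P\ge P-\alpha/|\mathcal H|$ entrywise. Then $\hat P\ge(1-\alpha)P$. Since costs are nonnegative, every policy satisfies $J_P\le(1-\alpha)^{-T}J_{\hat P}$.

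Let $\pi$ be the epoch policy that Algorithm 1 would return for $P$. We imitate it on a channel governed by $\hat P$. Flag an observed transition $(h,h')$ with probability $1-(1-\alpha)P(h,h')/\hat P(h,h')$. Each transition is then flagged with probability $\alpha$, independently of the past, and an unflagged transition follows $P$.

Let a virtual channel copy the real one until the first flag, and simulate it from $P$ afterwards. It has law $P$ and is independent of the time of the first flag. Running $\pi$ on it gives a batch scheme of cost at most $(1+K\alpha T)J_P(\pi)$.

Lemmas 2 and 3 do not use (A1), so they apply to $\hat P$. The policy returned for $\hat P$ therefore has true cost at most

$$(1-\alpha)^{-T}(1+K\alpha T)(1+\varepsilon/8)^2J^*(h)\le\exp(\varepsilon/2)J^*(h)\le(1+\varepsilon)J^*(h).\qquad∎$$

### I. Proof of Theorem 4

(a) It is NP-hard to approximate the size of a maximum cut of a 3-regular graph within some constant factor [18]. Take such a graph with $N$ vertices. All DUs have one packet and impact 2. For each vertex $v$, release two DUs $v^0,v^1$ in slot $v$. For each edge $\{u,v\}$, release two DUs in later slots of their own, one with parents $u^0,v^1$ and one with parents $u^1,v^0$.

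Let $W=\lambda=1$. Let $\rho$ have slope 1 on $[0,1]$ and slope 6 afterwards, so that (A2) holds with $K=12$.

Sending the first DU of a vertex, or a decodable edge DU, lowers $J$ by 1. Sending the second DU of a vertex costs 6 and gains at most $2+3$. So an optimal policy sends exactly one DU per vertex and one DU per edge of the resulting cut. The total impact is $10N$, and hence $J^*=9N-\mathrm{maxcut}$. Since $\mathrm{maxcut}\ge3N/4$, a factor $1+\varepsilon$ for $J^*$ determines the maximum cut to relative error $12\varepsilon$.

(b) We use the surveillance game of Fomin et al. [19]. A fugitive starts at a marked vertex $v_0$ of a digraph. In each round an observer marks at most four vertices, and the fugitive then moves along an arc. The fugitive wins by entering an unmarked vertex. Deciding whether the observer can prevent this is PSPACE-complete for DAGs [19].

Let the DAG have vertices $1,\dots,n$, and put $Q=(4n)^{n+1}$. Vertex $v$ becomes an independent one-packet DU with $q_v=Q^v$, $r_v=v$ and $d_v=2n+v$. Each channel state has a capacity. Let $\lambda=1$ and $\rho(h,y)=Q^n(y-\mathrm{cap}(h))^+$. Exceeding the capacity never helps, so we consider only policies that respect it. The channel evolves as follows.

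- The capacity is 0 before slot $n$. Slot $n$ is a *round* at $v_0$, and every round has capacity 4.
- After a round at a sink, the capacity is $n$ until the horizon.
- After a round at any other vertex, a uniformly random out-neighbor $v$ is drawn. With probability $Q^{-v}$, vertex $v$ is *tested*: the capacity is 0 through slot $d_v$, and $n$ afterwards. Otherwise the next slot is a round at $v$.

The state records the slot, the vertex and the current mode, and the chain restarts after the horizon. It has polynomially many states. All rounds take place after every release and before every deadline.

Suppose that the observer wins. Send the marked DUs in the rounds, and send everything available when the capacity becomes $n$. There is no loss without a test. A test of $v$ has probability at most $Q^{-v}$, and it loses at most $\sum_{u<v}Q^u\le2Q^{v-1}$. So $J^*\le2n/Q$.

Suppose that the fugitive wins. A deterministic policy defines a strategy for the observer, so some path reaches a vertex $v$ whose DU is unsent. With probability at least $(2n)^{-n}Q^{-v}$, the channel follows this path and tests $v$. The loss is then at least $Q^v$. So $J^*\ge(2n)^{-n}$.

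The two bounds differ by a factor $2^{n+1}$. ∎
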